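# The worst-case number of iterations of the trace ratio method in linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trace ratio model of linear discriminant analysis is usually solved by a fixed point method. Assuming an eigengap, Beck and Sharon bounded its relative error after $n$ steps by $D^n(1-1/\kappa)^{n^2/4}$, where $\kappa$ is a condition number. We prove an explicit doubly exponential rate that holds globally and needs no eigengap. We then show that the worst-case number of iterations is $\log_4\kappa$ plus a remainder, and we determine this remainder up to absolute constants, jointly in the dimension, the condition number, the eigengap and the accuracy.

**Keywords:** Linear discriminant analysis; Trace ratio problem; Newton–Dinkelbach method; Condition number; Iteration complexity

## 1. Introduction

### 1.1. Fisher's criterion

Fisher [5] proposed to separate classes of observations by a projection that makes the scatter between the classes large relative to the scatter within them. For projections from $\mathbb R^d$ to $\mathbb R^p$, $1\le p<d$, this leads to the *trace ratio problem*

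$$f_{\rm opt}=\max\Big\{f(X)\equiv\frac{\operatorname{Tr}(X^TBX)}{\operatorname{Tr}(X^TWX)}:\ X\in\mathbb R^{d\times p},\ X^TX=I\Big\},\tag{1.1}$$

where $B\succeq0$ and $W\succ0$ are the two scatter matrices. The standard method for (1.1), called FPR-TR in [1], starts from a feasible $X_0$ and computes

$$X_{k+1}\in\operatorname{argmax}\{\operatorname{Tr}(X^T(B-f(X_k)W)X):X^TX=I\}.\tag{1.2}$$

Each step is an eigenvalue problem. We assume that it is solved exactly, with ties broken arbitrarily.

Write $e_k=f_{\rm opt}-f(X_k)$. Let $\overline w$ and $\underline w$ be the sums of the $p$ largest and the $p$ smallest eigenvalues of $W$. With eigenvalues numbered in decreasing order, set

$$\kappa(W)=\overline w/\underline w,\qquad C=B-f_{\rm opt}W,\qquad \delta=\lambda_p(C)-\lambda_{p+1}(C).$$

### 1.2. Known rates of convergence

Global convergence of (1.2) is due to Wang et al. [10], and its relation to Newton's method is explained in [8]. Zhang, Liao and Ng proved a linear rate and, when $\delta>0$, local quadratic convergence [12]. They later proved superlinear convergence without this assumption [13]. Inexact steps are studied in [7]. Beck and Sharon [1, Theorem 3.6] showed that if $\delta>0$, then

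$$e_n\le e_0D^n\Big(1-\frac1{\kappa(W)}\Big)^{n^2/4},\qquad D=\frac{\lambda_1(W)}{\underline w}\sqrt{\frac{8p\,\overline w e_0}{\delta}}\Big(1-\frac1{\kappa(W)}\Big)^{1/4}.\tag{1.3}$$

Scheme (1.2) is also a case of Dinkelbach's method [3], so results on general fractional programs apply. An inequality of Radzik [9] gives $e_n\le\kappa(W)^24^{-n}e_0$. Thus $\log_2\kappa(W)+O(1)$ steps suffice for any fixed relative accuracy. For general monotone concave equations with fixed slope bounds, Wang, Chen and Xia [11] recently showed that the best possible error is $\exp(-n\ln n+O(n))$ and that Newton's method attains it.

### 1.3. Contributions

Let $N=N(d,p,\kappa,\Gamma,\varepsilon)$ be the least $n$ such that $e_n\le\varepsilon e_0$ for every run of (1.2) with

$$\kappa(W)\le\kappa,\qquad 4\overline we_0/\delta\le\Gamma .$$

The second ratio is the one that enters (1.3). The value $\Gamma=\infty$ means that nothing is assumed about $\delta$.

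- **Contribution 1.** With $n_0=\log_4\kappa(W)+33d$, every run satisfies
$$e_n\le\kappa(W)\,e_0\exp\big(-(d-1)(2^{(n-n_0)/(d-1)}-1)\big).$$
No eigengap is assumed, and none appears in the constants (Theorem 2.7).

- **Contribution 2.** Put $K=\ln\min\{\kappa,\Gamma\}$, $H=\ln\kappa+\ln\min\{1/\varepsilon,\Gamma\}$, and
$$\ell(m)=\ln(3+m/K),\qquad R=\max_{m\in\{1,\dots,d\}}m\ln\Big(1+\frac H{m\,\ell(m)}\Big).\tag{1.4}$$
Theorem 3.5 shows that, up to an additive constant,
$$N=\log_4\kappa+\Theta\big(R+\ln\ln(1/\varepsilon)\big).$$
All constants are absolute. The upper bound holds for all $p<d$, and the matching lower bound is proved for $d\ge2p+2$ and $\Gamma\ge256p^2$.

In particular, in fixed dimension and at fixed accuracy, the worst case is asymptotically half of Radzik's bound. Without an eigengap, this remains true exactly when $d=o(\ln\kappa)$. The main new tool is Lemma 2.2(a), a counterpart of Radzik's inequality that uses the matrix structure.

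### 1.4. Preliminaries on compound matrices

The additive compound $A^{[p]}$ of a symmetric $d\times d$ matrix $A$ acts on $\bigwedge^p\mathbb R^d$ by

$$A^{[p]}(x_1\wedge\dots\wedge x_p)=\sum_i x_1\wedge\dots\wedge Ax_i\wedge\dots\wedge x_p .$$

We use the following standard facts; see [4]. The matrix $A^{[p]}$ is symmetric and depends linearly on $A$. Its eigenvalues are the sums $\sum_{j\in T}\lambda_j(A)$ over all sets $T$ of $p$ indices. If $X^TX=I$, then the wedge product $y$ of the columns of $X$ is a unit vector and $y^TA^{[p]}y=\operatorname{Tr}(X^TAX)$.

We also use that orthogonal projectors $\Pi,\Pi'$ of equal rank satisfy

$$\|\Pi(I-\Pi')\|=\|\Pi'(I-\Pi)\|.\tag{1.5}$$

Both sides equal the sine of the largest principal angle between the kernels.

## 2. A rate of convergence without an eigengap

### 2.1. The method as a Newton iteration

Define

$$V=W^{[p]},\qquad\mathcal A(t)=C^{[p]}+tV,\qquad\phi(t)=\lambda_1(\mathcal A(t)).$$

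The function $\phi$ is convex and strictly increasing, $\phi(0)=0$, and $\underline wt\le\phi(t)\le\overline wt$ for $t\ge0$.

Let $y_k$ be the wedge product of the columns of $X_{k+1}$. Since $B-f(X_k)W=C+e_kW$, it is a leading eigenvector of $\mathcal A(e_k)$. Put $h_k=\phi(e_k)$ and $g_k=y_k^TVy_k$. Then $g_k\in[\underline w,\overline w]$ is a subgradient of $\phi$ at $e_k$, and

$$e_{k+1}=e_k-h_k/g_k=-y_k^T\mathcal A(0)y_k/g_k .\tag{2.1}$$

We only consider steps $k$ with $e_{k+1}>0$. For these, set $\eta_k=h_{k+1}/h_k$ and $q_k=g_{k+1}/g_k$.

**Lemma 2.1** (Radzik [9]; see also [2, Lemma 3.1]). *$\eta_k+q_k\le1$.*

**Proof.** Divide $h_k\ge h_{k+1}+g_{k+1}(e_k-e_{k+1})$ by $h_k$ and use (2.1). □

Define the *excess* of step $k$ as $E_k=\max\{0,\log_4(4q_k)\}\in[0,1]$. Since $q_0\cdots q_{n-1}\ge1/\kappa(W)$,

$$n\le\log_4\kappa(W)+\sum_{k<n}E_k\qquad\text{whenever }e_n>0.\tag{2.2}$$

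Our task is therefore to bound the total excess.

### 2.2. Two one-step inequalities

**Lemma 2.2.** *Let $0\le c<e_{k+1}$, $x_j=e_j-c$ and $Z=-\mathcal A(c)$. Suppose that $0\le\alpha<\beta$ and that $Z$ has no eigenvalue in $(\alpha,\beta)$. Let $\Pi$ be the spectral projector of $Z$ for $[\beta,\infty)$.*

*(a) With $\omega_k=\alpha/h_k+\|\Pi y_{k+1}\|^2$,*
$$\frac{x_{k+1}}{x_k}\,q_k\le\eta_k(1-\eta_k)+\omega_k .$$
*Consequently,*
$$E_k\le\log_4(x_k/x_{k+1})+3\omega_k.\tag{2.3}$$

*(b) If $v>0$ and $\phi(c+v)\le\beta$, then $x_{k+1}\le\alpha/g_k+2x_k^2/v$. If $\Pi=0$, then $x_{k+1}\le\alpha/g_k$.*

**Proof.** (a) Write $y=y_{k+1}$, $S=Z+h_kI$ and $\Delta=h_k-h_{k+1}$. From $\mathcal A(e_k)\preceq h_kI$ we get $S\succeq x_kV\succ0$, and hence $VS^{-1}V\preceq V/x_k$. The eigenvector equation for $y$ reads $(S-\Delta I)y=x_{k+1}Vy$. Therefore

$$x_{k+1}g_{k+1}-\Delta+\Delta^2y^TS^{-1}y=y^T(S-\Delta I)S^{-1}(S-\Delta I)y\le\frac{x_{k+1}^2}{x_k}g_{k+1}.$$

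Rearranging, using $x_k-x_{k+1}=h_k/g_k$ and dividing by $h_k$, we obtain

$$\frac{x_{k+1}}{x_k}q_k\le(1-\eta_k)-(1-\eta_k)^2\,h_ky^TS^{-1}y .$$

The first claim follows because

$$h_ky^TS^{-1}y\ge\frac{h_k}{h_k+\alpha}\big(1-\|\Pi y\|^2\big)\ge1-\omega_k.$$

For (2.3), use $\eta_k(1-\eta_k)\le1/4$ and $\log_4(1+4\omega_k)\le3\omega_k$.

(b) Let $z=\Pi y_k$ and $a=z^TZz\ge0$. Since $(Z+h_kI)y_k=x_kVy_k$,

$$g_kx_{k+1}=g_kx_k-h_k=y_k^TZy_k\le\alpha+a.$$

This settles the case $\Pi=0$. In general, $vV\preceq Z+\beta I$ gives $z^TVz\le2a/v$. By the Cauchy–Schwarz inequality,

$$a\le z^T(Z+h_kI)y_k=x_kz^TVy_k\le x_k\sqrt{2ag_k/v}.$$

Thus $a\le2g_kx_k^2/v$. □

### 2.3. Separating intervals

Lemma 2.2 needs a gap in the spectrum of $\mathcal A(c)$, but not necessarily next to the largest eigenvalue. We show that such a gap exists except near $d-1$ scales, although $\mathcal A(t)$ has order $\binom dp$. Counting the scales of subset sums is an idea from the combinatorial analysis of Dinkelbach's method [6, 9]. Here the summands move with $t$.

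**Definition 2.3.** An interval $[\alpha,\beta]$ with $0<\alpha<\beta<\infty$ is *separating* if $\mathcal A(t)$ has no eigenvalue in $(-\beta,-\alpha)$ whenever $\phi(t)\in[\alpha,\beta]$.

**Lemma 2.4.** *There are numbers $0=\sigma_0\le\dots\le\sigma_{d-1}<\sigma_d=\infty$ such that, for each $i$, every interval $[\alpha,\beta]\subseteq[\sigma_{i-1},\sigma_i/4]$ with $0<\alpha<\beta<\infty$ is separating. Moreover, $\mathcal A(t)\succeq-\sigma_{d-1}I$ whenever $\phi(t)\ge\sigma_{d-1}$.*

**Proof.** The functions $\mu_j(t)=\lambda_j(C+tW)$ are continuous and increasing. Put $\mu=\mu_p(0)$ and $T_0=\{1,\dots,p\}$. As $\sum_{j\in T_0}\mu_j(0)=0$, we have $\mu_p(t)\le\mu+\phi(t)$ for $t\ge0$.

For $j\le p$, let $b_j=\mu_j(0)-\mu$, so that $b_p=0$. For $j>p$, the equation $\phi(t)=\mu-\mu_j(t)$ has a unique solution $t\ge0$, and we let $b_j$ be the common value of its two sides. Thus, for $j>p$,

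$$\phi(t)\ge b_j\ \Rightarrow\ \mu_j(t)\ge\mu-b_j,\qquad \phi(t)\le b_j\ \Rightarrow\ \mu_j(t)\le\mu-b_j .$$

Sort the $d-1$ numbers $b_j$, $j\ne p$, in increasing order, and let $\sigma_i$ be the sum of the first $i$ of them.

Fix $i$. Call an index *small* if it equals $p$ or belongs to one of the first $i-1$ sorted numbers. Let $\phi(t)\ge\sigma_{i-1}$, and consider an eigenvalue $\Lambda=\sum_{j\in T}\mu_j(t)$ of $\mathcal A(t)$. If all indices in $T\triangle T_0$ are small, then

$$\Lambda\ge\sum_{j\in T\cap T_0}\mu_j(0)+\sum_{j\in T\setminus T_0}(\mu-b_j)=-\sum_{j\in T\triangle T_0}b_j\ge-\sigma_{i-1}.$$

For $i=d$ all indices are small. This proves the claim for $i=d$ and the last assertion.

Now let $i<d$ and $\phi(t)\in[\alpha,\beta]\subseteq[\sigma_{i-1},\sigma_i/4]$. An index $j$ that is not small has $b_j\ge\sigma_i-\sigma_{i-1}\ge3\beta$. If $T\triangle T_0$ contains such an index, choose $j\in T_0\setminus T$ and $l\in T\setminus T_0$, at least one of them not small.

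- If $l$ is not small, then $\mu_j(t)\ge\mu$ and $\mu_l(t)\le\mu-3\beta$.
- If $j$ is not small, then $\mu_j(t)\ge\mu+3\beta$ and $\mu_l(t)\le\mu_p(t)\le\mu+\beta$.

In both cases, exchanging $l$ for $j$ in $T$ shows that $\Lambda+2\beta\le\phi(t)\le\beta$. So every eigenvalue is at least $-\alpha$ or at most $-\beta$. □

Given $\zeta\in(0,3/4]$, call step $k$ *long* if $\eta_k\le\zeta$.

**Lemma 2.5.** *Let $[\alpha,\beta]$ be separating. The long steps with $3\alpha\le h_{k+1}<h_k\le\beta$ have total excess at most*
$$21+\log_2\Big(1+\frac{\ln(\beta/\alpha)}{\ln(1/\zeta)}\Big).$$

**Proof.** Let $J$ be the set of these steps that have $q_k>1/4$. The others have no excess. We apply Lemma 2.2 with $c=\phi^{-1}(\alpha)$ and $v=\phi^{-1}(\beta)-c$. Note that $x_k\le v$ for $k\in J$.

We first bound $\omega_k$ for $k\in J$, by a quadratic growth argument similar to [1, Theorem 3.5]. Let $\Pi'$ be the spectral projector of $\mathcal A(e_{k+1})$ for $(-\infty,-\beta]$. By Definition 2.3 and the continuity of eigenvalues, $\Pi$ and $\Pi'$ have equal rank. Every unit vector $u\in\ker\Pi$ satisfies

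$$-\alpha\le u^T\mathcal A(c)u\le u^T\mathcal A(e_{k+1})u\le h_{k+1}-\beta\|\Pi'u\|^2.$$

Since $y_{k+1}\in\ker\Pi'$, identity (1.5) gives

$$\omega_k\le\frac\alpha{h_k}+\frac{h_{k+1}+\alpha}\beta\le\frac\alpha{h_k}+\frac{4h_{k+1}}{3\beta}.$$

If $k$ is the $i$th element of $J$ from the start and the $i'$th from the end, then $h_{k+1}\le\zeta^i\beta$ and $h_k\ge3\alpha\zeta^{-i'}$. Hence $\omega_k\le5\zeta/3$ and $\sum_{k\in J}\omega_k\le5$. Lemma 2.2(a) now yields $x_{k+1}\le11\zeta x_k$ for $k\in J$.

Put $\theta=\min\{11\zeta,1/16\}$ and $J_1=\{k\in J:x_k>\theta v\}$. If $\theta=11\zeta$, then $|J_1|\le1$. Otherwise, apply (2.3) to all elements of $J_1$ except the last. In both cases,

$$\sum_{k\in J_1}E_k\le\log_416+15+1=18.$$

It remains to count $J\setminus J_1$. For any step with $h_{k+1}\ge3\alpha$, convexity gives

$$g_kx_{k+1}\ge g_{k+1}x_{k+1}\ge h_{k+1}-\alpha\ge2\alpha,\tag{2.4}$$

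so Lemma 2.2(b) implies $x_{k+1}\le4x_k^2/v$. Suppose that $J\setminus J_1$ is nonempty, with first element $k_0$ and last element $k_0+j$. Convexity and this recursion give

$$\frac\alpha\beta\le\frac{h_{k_0+j}-\alpha}{\beta-\alpha}\le\frac{x_{k_0+j}}v\le(4\theta)^{2^j}.$$

Finally, $\ln\frac1{4\theta}=\max\{\ln\frac1\zeta-\ln44,\ \ln4\}\ge\frac14\ln\frac1\zeta$. Therefore

$$|J\setminus J_1|\le j+1\le3+\log_2\frac{\ln(\beta/\alpha)}{\ln(1/\zeta)}.\qquad\square$$

### 2.4. A doubly exponential rate

**Lemma 2.6.** *Let $e_n>0$ and $\ln(h_0/h_n)\le L$. The long steps $k<n$ have total excess at most*
$$31d+(d-1)\log_2\Big(1+\frac L{(d-1)\ln(1/\zeta)}\Big).$$

**Proof.** For each nonempty interval $[\alpha_i,\alpha_i']=[\sigma_{i-1},\sigma_i]\cap[h_n,h_0]$, consider the long steps $k<n$ with $h_k\in[\alpha_i,\alpha_i']$. At most five have $h_k>\alpha_i'/4$, since $(3/4)^5<1/4$. At most five have $h_{k+1}<3\alpha_i$, since $3(3/4)^4<1$.

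If other steps remain, then $[\alpha_i,\alpha_i'/4]$ is separating and Lemma 2.5 covers them. For $i=d$ none remain: Lemma 2.4 gives $\Pi=0$, so Lemma 2.2(b) would contradict (2.4).

Now sum over $i$, using $\sum_i\ln(\alpha_i'/\alpha_i)\le L$ and the concavity of the logarithm. □

**Theorem 2.7.** *Let $n_0=\log_4\kappa(W)+33d$. Every sequence generated by (1.2) satisfies, for all $n\ge0$,*
$$e_n\le\kappa(W)\,e_0\exp\Big(-(d-1)\big(2^{(n-n_0)/(d-1)}-1\big)\Big).$$

**Proof.** Assume $e_n>0$, and take $\zeta=3/4$ and $L=\ln(\kappa(W)e_0/e_n)$. By Lemma 2.1, only long steps have positive excess. Since $\ln(4/3)>1/4$, inequality (2.2) and Lemma 2.6 give

$$n\le n_0+(d-1)\log_2\big(1+L/(d-1)\big).$$

Solving for $L$ proves the claim. □

## 3. The worst-case number of iterations

### 3.1. The effect of an eigengap

Once $\rho_k=e_kg_k$ is small relative to the eigengap, the remaining excess no longer depends on the dimension.

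**Lemma 3.1.** *Let $0<\varepsilon\le1/2$, $e_n>\varepsilon e_0$, $j\le n$ and $\rho_j\le\delta/4$. Then*
$$\sum_{j\le k<n}E_k\le3+\log_2\log_2(1/\varepsilon).$$

**Proof.** The matrix $Z=-\mathcal A(0)$ is positive semidefinite and has no eigenvalue in $(0,\delta)$. So Lemma 2.2 applies with $c=\alpha=0$ and $\beta=\delta$, and

$$\omega_k\le y_{k+1}^TZy_{k+1}/\delta\le\rho_{k+1}/\delta.$$

For $k\ge j$ we have $\rho_k\le\delta/4$, and part (a) gives $\rho_{k+1}/\rho_k\le\frac14+\frac14\rho_{k+1}/\rho_k$. Thus $\rho_{k+1}\le\rho_k/3$ and $\sum_{k\ge j}\omega_k\le1/8$.

Apply (2.3) to all but the last of the steps with $e_j/4<e_k\le e_j$. These steps have total excess at most $1+3/8+1<3$.

Since $h_j\le\rho_j\le\delta$, part (b) with $v=e_j$ gives $e_{k+1}\le2e_k^2/e_j$. If $i\ge1$ steps remain, then $\varepsilon<e_n/e_j\le2^{-2^i}$, so $i\le\log_2\log_2(1/\varepsilon)$. □

### 3.2. Slow instances

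We construct the examples for $p=1$ and transfer them by the next lemma. Wherever $\phi$ is differentiable, (2.1) is the ordinary Newton step.

**Lemma 3.2.** *Let $C',W'$ be symmetric of order $d'$, with $2\le d'\le d-p+1$, $W'\succeq I$ and $\lambda_1(C')=0$. Let $z$ be a unit vector. Then there are an instance of (1.1) and a starting point such that*

$$e_0=-\frac{z^TC'z}{z^TW'z},\qquad\phi(t)=\lambda_1(C'+tW')\ \text{ on }[0,e_0+1],\qquad\delta=-\lambda_2(C'),$$
$$\underline w\ge1,\qquad\overline w\le\min\{1+\operatorname{Tr}(W'-I),\ p\lambda_1(W')\}.$$

**Proof.** Using blocks of orders $p-1$, $d'$ and $d-p+1-d'$, put

$$W=\tfrac1pI+\operatorname{diag}(0,W'-I,0),\qquad C=\operatorname{diag}(aI,C',-aI)-\tfrac{(p-1)a}pI .$$

For large $a$ and $t$ in the stated interval, the $p$ leading eigenvalues of $C+tW$ are those of the first block and the largest one of the second. Their sum is $\lambda_1(C'+tW')$. Take $B=C+bW$ with $b$ so large that $B\succeq0$. Then $f_{\rm opt}=b$, because $\lambda_1(C')=0$.

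Let $X_0$ consist of the first $p-1$ coordinate vectors and the vector $z$ placed in the second block. The claims about $e_0$, $\delta$, $\underline w$ and $\overline w$ can be read off the blocks. □

The term $\log_4\kappa$ comes from a pencil of order two. For $s\ge1$, let

$$P(t)=\begin{pmatrix}t-1&s\\ s&s^2(t-1)\end{pmatrix},\qquad\psi_0(t)=\lambda_1(P(t)),\qquad k_s=\max\{0,\lfloor\log_2s\rfloor-2\}.$$

The eigenvalues of $P(0)$ are $0$ and $-1-s^2$. The function $\psi_0$ is smooth, $\psi_0(1)=s$, and $1\le\psi_0'\le s^2$.

**Lemma 3.3.** *The Newton iterates for $\psi_0$ from $t_0=1$ satisfy $t_1\le1-1/s$ and $t_{k_s}\ge1/2$. If $s^2\ge2$, then also $t_{k+1}\ge t_k^2/25$.*

**Proof.** For $t\in[0,1]$, a leading eigenvector of $P(t)$ is $(1,\chi)^T$, where $0<\chi\le1$ and

$$\frac1\chi-\chi=\frac{(s^2-1)(1-t)}s,\qquad\psi_0(t)=t-1+s\chi .$$

As in (2.1), the next iterate is $t^+=(s\chi-1)^2/(1+s^2\chi^2)$. At $t=1$ we have $\chi=1$, so $t_1=1-2s/(1+s^2)\le1-1/s$. In general,

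$$s(1-t^+)\le2/\chi\le2+2s(1-t).$$

Hence $s(1-t_k)\le2^{k+1}-2$, which gives $t_{k_s}\ge1/2$.

If $s^2\ge2$, then $\psi_0'(0)=2s^2/(1+s^2)\ge4/3$, so $s\chi\ge1+t/3$ by convexity. The function $(y-1)^2/(1+y^2)$ is increasing for $y\ge1$, and therefore $t^+\ge t^2/25$. □

Let $\kappa\ge3$, $\Gamma\ge4$ and $\varepsilon\le1/8$. Apply Lemma 3.2 to $P(t)$ with $s^2=\kappa$ and $z=(1,0)^T$. The resulting run is admissible, has $e_0=1$, and satisfies $e_{k_s+j}\ge50^{-2^j}$ for $j\ge0$. Consequently, for all $p<d$,

$$N\ge\log_4\kappa+\log_2\ln(1/\varepsilon)-5.\tag{3.1}$$

On this instance with $p=1$, bound (1.3) guarantees no decrease of the error until $n$ is of order $\kappa\ln\kappa$.

To obtain the term $R$, we add $m$ blocks, each of which delays the method by $r$ steps. A related device, dividing a fixed change of slope among many scales, is used for scalar functions in [11, Lemma 4.1].

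**Lemma 3.4.** *Let $s\ge1$ and $0<\tau\le1/12$. Let $m,r\ge1$ be integers with $2m\le d-p-1$, and put $G=(1+\tau)^{2m+1}$. There is a run with*

$$\underline w\ge1,\qquad\overline w\le\min\{s^2+2m(s^2G-1),\ ps^2G\},\qquad\delta\ge s^2/2,$$
$$e_0\le1+(8/\tau)^{m2^r}/s,\qquad e_{mr-1+k_s}\ge1/2 .$$

**Proof.** Let

$$Q(x)=xI+\frac\tau2\begin{pmatrix}x&x\\x&x-2\end{pmatrix},\qquad\psi(x)=\lambda_1(Q(x))=x+\frac\tau2\Big(x-1+\sqrt{1+x^2}\Big).$$

Then $\psi(0)=0$ and $1<\psi'<1+\tau$. The Newton iterates for $\psi$ from $\xi_0=1$ obey

$$\xi_{j+1}=\frac{\tau\big(1-(1+\xi_j^2)^{-1/2}\big)}{2\psi'(\xi_j)}\in\big[\tau\xi_j^2/8,\ \tau\xi_j\big].$$

In particular, $(\tau/8)^{2^r}\le\xi_r\le\tau$. Define

$$o=1-\frac1s,\quad u_1=\frac1{2s},\quad v_i=\frac{u_i}{\xi_r},\quad u_{i+1}=\frac{u_i+v_i}2,\quad w_i=s^2(1+\tau)^{2i}.$$

Note that $6u_i\le u_{i+1}\le u_i/\xi_r$. Let $C'+tW'$ be block diagonal, with blocks $P(t)$ and

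$$w_iv_i\,Q\big((t-o-u_i)/v_i\big),\qquad i=1,\dots,m.$$

Denote the largest eigenvalue of block $i$ by $\psi_i(t)$. For $i\ge1$ it is negative when $t<o+u_i$, and $\psi_i(0)\le-w_i(o+u_i)\le-s^2/2$. Hence $\lambda_1(C')=0$ and $\lambda_2(C')\le-s^2/2$. The eigenvalues of $W'$ are $1$, $s^2$ and $2m$ numbers in $[1,s^2G]$. The bounds on $\underline w$, $\overline w$ and $\delta$ therefore follow from Lemma 3.2.

Put $t_{i,j}=o+u_i+v_i\xi_j$. Then $t_{i,r}=t_{i-1,0}$ for $i\ge2$, and $t_{1,r}=1$. We claim that at $t=t_{i,j}$, $0\le j<r$, the value $\psi_i(t)$ strictly exceeds those of all other blocks. With $x=v_i\xi_j$ we have $\psi_i(t)>w_ix$ and $t-o\le(1+\tau)x$. Consider another block $l$.

- If $0\le l<i$, then $\psi_l(t)\le w_l(1+\tau)(t-o)\le w_ix$. For $l=0$ this uses $\psi_0(t)\le s+s^2(t-1)=s^2(t-o)$, valid because $t\ge1$.
- If $l>i$ and $j\ge1$, then $t-o\le2\tau v_i<u_{i+1}$, so $\psi_l(t)<0$.
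- If $l>i$ and $j=0$, then $t-o=2u_{i+1}$. So $\psi_l(t)<0$ for $l\ge i+2$, while $\psi_{i+1}(t)\le w_{i+1}(1+\tau)u_{i+1}\le\frac12(1+\tau)^4w_iv_i<w_iv_i$.

This proves the claim. Newton's method thus maps $t_{i,j}$ to $t_{i,j+1}$.

At $t=1$ we have $\psi_1(1)\le\frac12(1+\tau)^3s<\psi_0(1)$, and $\psi_i(1)<0$ for $i\ge2$. On $[0,o]$ all $\psi_i$ with $i\ge1$ are negative. Hence, from $t=1$ onwards, the iterates are those of Lemma 3.3.

In Lemma 3.2, take $z$ to be a leading eigenvector at $t_{m,0}$. Then $e_0=t_{m,1}\le o+2u_{m+1}\le1+\xi_r^{-m}/s$ and $e_{mr-1}=1$. Lemma 3.3 completes the proof. □

### 3.3. Matching upper and lower bounds

**Theorem 3.5.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $1\le p<d$, $\kappa\ge3$, $\Gamma\in[3,\infty]$ and $0<\varepsilon\le1/8$, and let $R$ be given by (1.4).*

*(a) $N\le\log_4\kappa+c_2\big(R+\ln\ln(1/\varepsilon)\big)$.*

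*(b) If $d\ge2p+2$ and $\Gamma\ge256p^2$, then $N\ge\log_4\kappa+c_1\big(R+\ln\ln(1/\varepsilon)\big)-6$.*

**Proof.** (a) Suppose that $e_n>\varepsilon e_0$. By (2.2), it suffices to show that the total excess is $O(R+\ln\ln(1/\varepsilon))$.

If $\rho_0\le\delta/4$, this follows from Lemma 3.1. Otherwise, let $n'\le n$ be the last index with $\rho_{n'}>\delta/4$. By Lemma 3.1, the steps $n'\le k<n$ contribute at most $4+\log_2\log_2(1/\varepsilon)$.

The ratios $e_0/e_{n'}$ and $g_0/g_{n'}$ are at least one, and their product is at most $\Gamma$. Using also Lemma 2.1, we get

$$\ln\frac{h_0}{h_{n'}}\le\ln\kappa+\ln\frac{e_0}{e_{n'}}\le H,\qquad\sum_{k<n'}\eta_k\le\sum_{k<n'}\ln\frac1{q_k}\le K.\tag{3.2}$$

Let $m$ be the largest integer in $[1,d]$ with $m\ell(m)\le H$. It exists because $\ell(1)\le\ln4\le H$, and it satisfies $m\ln2\le R$. Take $\zeta=\min\{3/4,K/m\}$. Since $y^6\ge3+y$ for $y\ge4/3$, we have $\ln(1/\zeta)\ge\ell(m)/6$.

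The steps $k<n'$ that are not long contribute at most $m$. Indeed, they have no excess if $\zeta=3/4$, and otherwise there are at most $m$ of them by (3.2).

If $m=d$, Lemma 2.6 bounds the excess of the long steps by

$$31d+d\log_2\Big(1+\frac{6H}{d\,\ell(d)}\Big)=O(R).$$

If $m<d$, then $H<(m+1)\ell(m+1)\le4m\ell(m)$. By (3.2), there are then at most $6H/\ell(m)\le24m=O(R)$ long steps. This proves (a).

(b) Put $\overline m=\lfloor(d-p-1)/2\rfloor$, and note that $\overline m\ge d/8$. We first show that, for integers $m$ and $r$,

$$1\le m\le\overline m,\quad r\ge1,\quad32\,m2^r\ell(m)\le H\quad\Longrightarrow\quad N\ge\log_4\kappa+m(r-1)-3.\tag{3.3}$$

Apply Lemma 3.4 with

$$\tau=\frac1{12}\min\{1,K/m\}^2,\qquad s^2=\max\Big\{1,\frac\kappa{(2m+1)G}\Big\}.$$

Then $\ln G\le3m\tau\le\frac14\min\{m,K\}$. Hence $(2m+1)G\le4^m$ and $s\ge2^{-m}\sqrt\kappa$.

We check that the run is admissible. If $s>1$, then $\overline w\le(2m+1)s^2G=\kappa$. If $s=1$, then

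$$\overline w\le1+2mG\ln G\le1+\tfrac12K^2\exp(K/4)\le\exp(K)\le\kappa,$$

where the third inequality follows by comparing power series. Thus $\kappa(W)\le\kappa$.

Next, let $M=\min\{1/\varepsilon,\Gamma\}$. Since $\ln(8/\tau)\le7\ell(m)$,

$$m2^r\ln(8/\tau)-\ln s\le8m2^r\ell(m)-\tfrac12\ln\kappa\le\tfrac14\ln M .$$

So $e_0\le2M^{1/4}$, and

$$4\overline we_0/\delta\le16pGM^{1/4}\le16p\sqrt\Gamma\le\Gamma.$$

Finally, $\varepsilon e_0\le2\varepsilon^{3/4}<1/2$. Therefore $N\ge mr+k_s\ge mr+\log_2s-3$, which proves (3.3).

Now let $m_*$ attain the maximum in (1.4) and put $a=H/(m_*\ell(m_*))$, so that $R=m_*\ln(1+a)$.

- If $a\ge128$, take $m=\min\{m_*,\overline m\}\ge m_*/8$ and $r=\lfloor\log_2(a/32)\rfloor\ge2$. Then (3.3) applies. Since $\ln(1+a)\le(r+7)\ln2\le7(r-1)$, we get $m(r-1)\ge R/56$.
- If $a<128$, take $m=\lfloor m_*a/1024\rfloor\le m_*/8$ and $r=2$. Then $m\ge R/1024-1$. If $m\ge1$, then (3.3) applies. If $m=0$, we use (3.1) instead.

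In every case $N\ge\log_4\kappa+R/1024-6$. Averaging this inequality with (3.1) proves (b). □

**Corollary 3.6.** *Fix $p$ and $\varepsilon\le1/8$. Let $\kappa\to\infty$, and let $d\ge2p+2$ be allowed to depend on $\kappa$.*

*(a) If $\Gamma=\infty$, then*
$$N=\log_4\kappa+\Theta\Big(d\ln\Big(1+\frac{\ln\kappa}d\Big)\Big).$$
*In particular, $N\sim\log_4\kappa$ if and only if $d=o(\ln\kappa)$.*

*(b) Let $\Gamma\ge256p^2$ be fixed and finite. Then $N-\log_4\kappa$ is $\Theta(\ln\ln\kappa)$ for fixed $d$, and $\Theta(\ln\kappa/\ln\ln\kappa)$ for $d\ge\ln\kappa$.*

**Proof.** In both parts $H=\Theta(\ln\kappa)$ and $R\to\infty$, so $N-\log_4\kappa=\Theta(R)$ by Theorem 3.5.

In (a), $K=\Theta(H)$. For $m\le K$, the $m$th term of (1.4) has the order of $m\ln(1+K/m)$, which increases with $m$. All terms are at most $H$. Hence $R=\Theta(d\ln(1+K/d))$.

In (b), $K$ is eventually constant. For fixed $d$ this gives $R=\Theta(\ln H)$. For $d\ge\ln\kappa$, the terms with $m\le\sqrt H$ are at most $\sqrt H\ln(1+H)$, and the others are at most $H/\ell(m)=O(H/\ln H)$. The choice $m=\lfloor H/\ln H\rfloor$ attains this order. □
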